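# An Error Floor for Compressed Sensing Radar Detection with a Fixed Observation Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang et al. set radar detection thresholds from the asymptotic Gaussianity of the error term in VAMP deep unfolding (VAMP-DU), which they derive for a random observation matrix independent of the scene. We ask how much of this guarantee survives when one matrix must serve all scenes of density at most $\rho$. Let the noise be white Gaussian, the matrix have spectral norm at most one, the sampling ratio be bounded away from 0 and 1, and the number of cells be large. For every such matrix, every detector and every $\Gamma\ge3$, we construct a scene in which false alarms and missed targets of signal-to-noise ratio (SNR) at least $\Gamma$ occupy an expected fraction at least $c\rho^2/(\Gamma\ln^2\Gamma)$ of the cells. Hence no recovery algorithm has Gaussian error tails uniformly over scenes. For typical Haar row-orthogonal matrices and small $\rho$, we raise the floor to $c\rho^2/(\Gamma\ln\Gamma)$ and prove that this order is optimal when $C\ln^2(e/\rho)\le\Gamma\le\exp(\rho^{-1/4})$. The matching detector knows the noise power and takes exponential time. A polynomial-time version loses at most a factor $\ln(e/\rho)$.**

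## I. Introduction

Compressed sensing (CS) radar detectors threshold a pseudo-measurement $r=x+w$, where $x$ is the scene and $w$ is an error term. Gaussian descriptions of $w$ underlie the CAMP detector [2], the debiased detector CROD [3], and the parameter convergence radar detector (PCRD) of Zhang et al. [1]. The last of these extends the state evolution of VAMP [4] to learned, layer-dependent parameters.

If $w_i\sim\mathcal{CN}(0,2\tau^2)$, a threshold at $a/2$ separates empty cells from targets of amplitude $a$ with error probability at most $\exp(-a^2/8\tau^2)$. Very low false alarm rates are then cheap.

Theorem 1 of [1] assumes that the matrix is drawn independently of the scene. A radar that reuses its waveform has one fixed matrix, and the null hypothesis at a cell leaves all other cells unspecified. The natural strengthening of [1] is therefore a guarantee for one matrix and every sparse scene. Two types of earlier work bear on this question.

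The first type studies sparse linear models directly. The support recovery bounds in [5], [6] take the matrix independent of the signal. Cai and Guo [7] show that sparse nuisance coefficients lengthen the confidence interval for one coefficient under a random design of unknown covariance. Chen, Li, Tian and Zhu [8] separate "for each" from "for all" variable selection, with a lower bound in which the noise may also depend on the matrix. The obstructions in [7], [8] concern one coefficient or exact recovery, and do not force errors in a positive fraction of the cells.

The second type studies contaminated data, and is closest in technique. Kotekal and Gao [9] find the minimax rate for a location parameter under sparse mean shifts. It contains a logarithmic gain, obtained with characteristic functions as in [10]. Diakonikolas et al. [11] find the rate for regression with contaminated responses, using Fano's inequality and contaminations that match many hypotheses at once. Their contamination may be any distribution, whereas a radar target can only shift a mean.

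We show that the strengthening is impossible, and we find what replaces the exponential law. There are two contributions.

First, we prove an error floor that does not depend on the number $N$ of cells. Roughly, $k$ targets of amplitude $a$ have the same echo as a dense scene with entries of size $a\sqrt{k/N}$. At noise level $\sigma$, weak targets of density $\rho$ can imitate any dense scene with entries of size $\rho\sigma/\sqrt{\ln\Gamma}$. Equating the two sizes suggests $k/N\approx\rho^2/(\Gamma\ln\Gamma)$. We prove this floor for typical Haar matrices at small density, and prove it with one more logarithm for every matrix of norm at most one. The latter class includes the normalized partial Fourier matrices simulated in [1].

Second, for typical Haar matrices and known noise power, we give a detector that attains the floor up to a constant, in the SNR range stated in the abstract. Its key stage is a sinusoidal denoiser. To our knowledge, neither the floor nor its order was known.

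These results do not contradict Theorem 1 of [1] or its simulations, because our scenes depend on the matrix. Constants are not optimized.

Section II defines the problem. Section III proves the floor, Section IV presents and analyzes the detector, and Section V concludes.

## II. Problem Formulation

As in [1], we observe

$$y=Ax+n,\qquad A\in\mathbb C^{M\times N},\qquad n_i\overset{\text{i.i.d.}}{\sim}\mathcal{CN}(0,2\sigma^2). \tag{1}$$

The matrix is fixed and is normalized so that its spectral norm satisfies $\|A\|\le1$. The sampling ratio $\alpha=M/N$ lies in $[\gamma,1-\gamma]$ for a fixed $\gamma>0$. The positive constants $c,C,\rho_0$ depend only on $\gamma$, and $c,C$ may change from line to line.

We identify $\mathbb C^N$ with $\mathbb R^{2N}$. The inner product and the norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ refer to the $2N$ real coordinates. The number of nonzero cells of $u$ is $\|u\|_0$, and $\|u\|_{(m)}$ is the largest Euclidean norm of a restriction of $u$ to $m$ cells.

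The admissible scenes are $\mathcal X=\{x:\|x\|_0\le L\}$, where $L=\rho N$ is a positive integer. We write $\ell=\ln(e/\rho)$. Targets of amplitude at least $a$ must be detected, and $\Gamma=a^2/(2\sigma^2)$ is the corresponding SNR.

A detector is any measurable, possibly randomized, map from $y$ to a set $\hat S$ of cells. It may know $A,\sigma,L$ and $a$. Its worst-case false alarm and miss rates are

$$R_{\rm fa}=\sup_{x\in\mathcal X}\frac{\mathbb E\,|\{i\in\hat S:x_i=0\}|}{N},\qquad
R_{\rm md}=\sup_{x\in\mathcal X}\frac{\mathbb E\,|\{i\notin\hat S:|x_i|\ge a\}|}{N}. \tag{2}$$

Cells with $0<|x_i|<a$ are never counted as errors. The usual false alarm rate divides by the number of empty cells, which lies between $(1-\rho)N$ and $N$.

Put $B=\alpha^{-1}A^{\sf H}A-\mathrm I$. We call $A$ *regular* if $AA^{\sf H}=\mathrm I$ and

$$\|u\|_1\ge\kappa\sqrt N\,\|u\|_2\quad\text{for all }u\in\ker A\ \text{ and all }u\in\operatorname{range}A^{\sf H}, \tag{3}$$

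$$\|Bu\|_{(2L)}\le\theta\|u\|_2\quad\text{whenever }\|u\|_0\le2L,\qquad\theta=K\sqrt{\rho\ell}. \tag{4}$$

The constants $\kappa,K$ depend only on $\gamma$ and are fixed in Appendix A. Property (3) is a Kashin splitting [12], and (4) is a restricted isometry property. For $\rho\le1/4$, the first $M$ rows of a Haar unitary matrix are regular with probability at least $1-3e^{-L}$ (Appendix A).

## III. Error Floor Proof

*Theorem 1.* Let $\Gamma\ge3$.

(a) If $N\ge C\rho^{-2}\Gamma\ln^2\Gamma$, then for every $A$ with $\|A\|\le1$ and every detector,

$$R_{\rm fa}+R_{\rm md}\ge\frac{c\rho^2}{\Gamma\ln^2\Gamma}. \tag{5}$$

(b) Let $A$ be regular, $\rho\le\rho_0$ and $N\ge C\rho^{-2}\Gamma\ln\Gamma$. For every detector, if one of $R_{\rm fa},R_{\rm md}$ is at most $\rho/32$, then the other is at least

$$\frac{c\rho^2}{\Gamma\ln\Gamma}. \tag{6}$$

*Proof.* We choose units with $\sigma^2=2$, so that $a^2=4\Gamma$. The proof has two steps.

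Step 1: We show that weak targets can hide a random pattern of strong targets whenever its echo can be nearly cancelled by a vector with small entries.

Step 2: We find such vectors, first for an arbitrary matrix and then for a regular one.

### A. Step 1: A General Hiding Construction

The following lemma says that a rarely nonzero variable can imitate any small constant. It uses moment matching in the manner of [13], with one reference law for all shifts. Its proof is in Appendix B.

*Lemma 1.* Let $D\ge1$ be an integer and $b\ge0$. There are real random variables $V_h$, $|h|\le b$, and a law $\mathbb Q$ not depending on $h$, such that

$$\Pr(V_h\ne0)\le8\sqrt D\,b,\qquad
\mathrm{KL}\big(\mathrm{Law}(V_h-h+Z)\,\|\,\mathbb Q\big)\le2^{6-D}h^2, \tag{7}$$

where $Z\sim\mathcal N(0,1)$ is independent of $V_h$. If $8\sqrt D\,b<1$, then also $|V_h|\le\sqrt D/2$.

Let $U$ be a union of $k$ disjoint groups $U_1,\dots,U_k$, each of $g\ge2$ cells. Pick one cell $J_t$ uniformly from each group, independently, and put $J=\{J_1,\dots,J_k\}$.

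*Lemma 2.* Assume $L\ge34$ and $|U|\le L/2$. Suppose that for every value of $J$ there are vectors $q_J,f_J$, supported outside $U$, such that $A(a\mathbf 1_J+q_J+f_J)$ does not depend on $J$. Suppose that the real and imaginary parts of $q_J$ at cell $j$ are bounded in absolute value by a number $b_j$ not depending on $J$. If, for some integer $D\ge1$,

$$2^{6-D}\,\mathbb E\|q_J\|_2^2+\tfrac12\mathbb E\|f_J\|_2^2\le\frac{k}{128},\qquad
64\sqrt D\sum_{j\notin U}b_j\le L, \tag{8}$$

then every detector satisfies

$$NR_{\rm fa}\ge k/8\quad\text{or}\quad NR_{\rm md}\ge3|U|/16. \tag{9}$$

The same holds with $R_{\rm fa}$ and $R_{\rm md}$ exchanged.

*Proof of Lemma 2.* Given $J$, construct a vector $v$ supported outside $U$ by applying Lemma 1 independently to each real coordinate, with $h$ the corresponding coordinate of $q_J$. Consider the random scene

$$x=a\mathbf 1_U-a\mathbf 1_J-v. \tag{10}$$

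It is zero on $J$ and equals $a$ on $U\setminus J$.

Given $J$, the count $\|v\|_0$ is a sum of independent indicators. By (7) and (8), its mean is at most $16\sqrt D\sum_jb_j\le L/4$. Chernoff's bound gives

$$\Pr(x\notin\mathcal X)\le\Pr(\|v\|_0>L/2)\le e^{-L/12}\le1/16. \tag{11}$$

Since $\|A\|\le1$ and $\sigma^2=2$, the noise can be realized as $n=-A(Z_1+Z_2)+n_0$. Here $Z_1,Z_2$ are standard Gaussian vectors in $\mathbb R^{2N}$, $n_0$ is Gaussian, and the three are independent of each other and of $(J,v)$. For a constant vector $y_0$,

$$y=y_0-A(v-q_J+Z_1)-A(Z_2-f_J)+n_0.$$

The pair $Y=(v-q_J+Z_1,\;Z_2-f_J)$ has independent coordinates given $J$. The mutual information $\mathcal I(J;Y)$ is at most the mean divergence of $\mathrm{Law}(Y\mid J)$ from any fixed law. For that law, take the product of the laws $\mathbb Q$ from Lemma 1, with standard Gaussians in the remaining coordinates. Independence of the $J_t$, data processing and (8) give

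$$\sum_{t=1}^k\mathcal I(J_t;\hat S)\le\mathcal I(J;\hat S)\le\mathcal I(J;Y)\le\frac{k}{128}. \tag{12}$$

If $J_t$ were independent of $\hat S$, it would lie in $\hat S$ with probability $\mathbb E|\hat S\cap U_t|/g$. Put $p=\mathbb E|\hat S\cap U|/|U|$. The Pinsker and Cauchy–Schwarz inequalities yield

$$\big|\,\mathbb E|\hat S\cap J|-kp\,\big|\le\sum_t\sqrt{\mathcal I(J_t;\hat S)/2}\le k/16.$$

There are at least $|\hat S\cap J|$ false alarms and at least $|U|-k-|\hat S\cap U|$ misses. Discarding the event in (11), we obtain

$$NR_{\rm fa}\ge k\Big(p-\frac18\Big),\qquad NR_{\rm md}\ge|U|\Big(1-\frac1g-p-\frac1{16}\Big).$$

The cases $p\ge1/4$ and $p<1/4$ give (9).

For the exchanged statement, use the scene $x=a\mathbf 1_J+v$ and reverse the signs of $Z_1,Z_2$ in the noise. Then (11) and (12) are unchanged. Apply the last two displays to the complement of $\hat S$, which exchanges false alarms and misses on $U$. □

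### B. Step 2: Two Cases of the Construction

*Arbitrary matrices.* Take $g=2$ and $k=\lfloor c_1\rho^2N/(\Gamma\ln^2\Gamma)\rfloor$. For small $c_1=c_1(\gamma)$ we have $2k\le\min(L,\gamma N)/2$. Once $c_1$ is fixed, the assumption on $N$ ensures $k\ge1$ and $L\ge34$.

We select $U$ by volume sampling, as in [14]. Let $\Pi$ be the orthogonal projection of $\mathbb C^N$ onto $\ker A$, with rank $m\ge\gamma N$, and put $s=2k$. The principal minors of $\Pi$ are nonnegative, and

$$\sum_{|U|=s}\det\Pi_{UU}=\binom ms,\qquad
\sum_{|U|=s}\sum_{i\in U}\det\Pi_{U\setminus i,\,U\setminus i}=(N-s+1)\binom m{s-1}.$$

When $\Pi_{UU}$ is invertible, the inner sum equals $\det\Pi_{UU}\cdot\operatorname{tr}\Pi_{UU}^{-1}$. Hence some $U$ of size $2k$ has $\Pi_{UU}$ invertible and

$$\operatorname{tr}\Pi_{UU}^{-1}\le\frac{s(N-s+1)}{m-s+1}\le\frac{4k}{\gamma}.$$

Let $H=\Pi_{\cdot U}\Pi_{UU}^{-1}$. Its columns lie in $\ker A$, its rows in $U$ form the identity, and $\|H\|_F^2=\operatorname{tr}\Pi_{UU}^{-1}$.

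Divide $U$ into pairs, and set $h_J=aH(\mathbf 1_J-\frac12\mathbf 1_U)\in\ker A$. At a cell $j\notin U$, this vector is a sum of independent random signs with complex coefficients. The squared moduli of the coefficients add up to at most $\nu_j^2=\frac12a^2\|H_{j\cdot}\|_2^2$, and

$$\sum_{j\notin U}\nu_j^2\le8\Gamma k/\gamma. \tag{13}$$

Outside $U$, let $q_J$ be $h_J$ with its real and imaginary parts clipped at $b_j=\sqrt{2D}\,\nu_j$, and let $f_J=h_J-q_J$. Then $a\mathbf 1_J+q_J+f_J=h_J+\frac a2\mathbf 1_U$, whose image under $A$ is constant.

Let $X$ be the real or imaginary part of $h_J$ at a cell $j\notin U$ with $\nu_j>0$. Hoeffding's inequality gives

$$\mathbb E(|X|-b_j)_+^2\le\int_0^\infty4u\,e^{-(b_j+u)^2/2\nu_j^2}\,du\le4e^{-D}\nu_j^2.$$

Thus $\mathbb E\|f_J\|_2^2\le8e^{-D}\sum_j\nu_j^2$, while $\mathbb E\|q_J\|_2^2\le\sum_j\nu_j^2$. By (13), the first condition in (8) holds for

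$$D=\lceil\log_2(2^{17}\Gamma/\gamma)\rceil\le C\ln\Gamma.$$

The second holds for small $c_1$, because

$$64\sqrt D\sum_jb_j\le CD\sqrt{N\Gamma k}\le C\sqrt{c_1}\,L.$$

Lemma 2 gives $N(R_{\rm fa}+R_{\rm md})\ge k/8$, which proves (a).

*Regular matrices.* Here clipping is unnecessary, because a Kashin representation [15] gives a cancelling vector with uniformly small entries. Take

$$k=\Big\lfloor\frac{c_1\rho^2N}{\Gamma\ln\Gamma}\Big\rfloor,\qquad g=\Big\lfloor\frac{L}{2k}\Big\rfloor,$$

and choose any $k$ disjoint groups of $g$ cells. For small $c_1$ and large $C$, we have $k\ge1$, $L\ge34$, $g\ge2$ and $L/4\le|U|\le L/2$.

Let $\rho_0\le\kappa^2/4$. The set $U$ contains at most $L$ real coordinates. For $u\in\operatorname{range}A^{\sf H}$, property (3) therefore gives $\|u_{U^c}\|_1\ge\frac\kappa2\sqrt N\|u\|_2$, and so

$$|\langle a\mathbf 1_J,u\rangle|\le b\,\|u_{U^c}\|_1,\qquad b=\frac{2a}{\kappa}\sqrt{\frac kN}.$$

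By the Hahn–Banach theorem, there is a vector $q_J$ supported outside $U$, with $\|q_J\|_\infty\le b$, such that $a\mathbf 1_J+q_J$ is orthogonal to $\operatorname{range}A^{\sf H}$. That is, $A(a\mathbf 1_J+q_J)=0$. Take $f_J=0$ and $b_j=b$.

Since $\|q_J\|_2^2\le2Nb^2=32\Gamma k/\kappa^2$, the first condition in (8) holds for $D=\lceil\log_2(2^{18}\Gamma/\kappa^2)\rceil\le C\ln\Gamma$. The second holds for small $c_1$, because

$$64\sqrt D\,Nb\le C\sqrt{Nk\Gamma\ln\Gamma}\le C\sqrt{c_1}\,L.$$

Finally, $3|U|/16>L/32$, so Lemma 2 proves (b). □

In part (b), condition (8) implies $8\sqrt D\,b<1$. By Lemma 1, every hiding target then has SNR at most $C\ln\Gamma$. The floor is thus caused by weak targets. The variance analysis of PCRD in [1, Theorem 2] assumes instead that every target exceeds the censoring threshold.

Theorem 1 also limits every pseudo-measurement, whatever its depth, architecture or training.

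*Corollary 1.* Under the assumptions of Theorem 1(a), every estimator $r=r(y)$ satisfies

$$\sup_{x\in\mathcal X}\frac1N\sum_{i=1}^N\Pr\big(|r_i-x_i|\ge a/2\big)\ge\frac{c\rho^2}{\Gamma\ln^2\Gamma}. \tag{14}$$

*Proof.* For the detector $\hat S=\{i:|r_i|\ge a/2\}$, the left side bounds both $R_{\rm fa}$ and $R_{\rm md}$. □

For fixed $\rho$ and $\tau$, the right side exceeds $\exp(-a^2/8\tau^2)$ once $a$ is large. So the law $w_i\sim\mathcal{CN}(0,2\tau^2)$, with $\tau$ bounded, cannot hold for all scenes, even on average over cells as $N\to\infty$.

## IV. Proposal and Analysis of a Matching Detector

In this section $A$ is regular and $\sigma$ is known. We choose units with $\sigma=1$, so that $a^2=2\Gamma$, and put

$$\Lambda=\min\{\ln\Gamma,\rho^{-1/4}\},\qquad\omega=\alpha\sqrt{\Lambda/8}.$$

### A. The Sine-Corrected Detector

We use the standard device of splitting Gaussian noise. Draw an independent copy $n'$ of $n$, and set $y_1=y+n'$ and $y_2=y-n'$. Then $y_t=Ax+\sqrt2Z_t$, where $Z_1,Z_2$ are independent standard Gaussian vectors in $\mathbb R^{2M}$. Define

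$$\Phi_t(u)=u+\alpha^{-1}A^{\sf H}(y_t-Au)=x+B(x-u)+\zeta_t,\qquad\zeta_t=\sqrt2\,\alpha^{-1}A^{\sf H}Z_t. \tag{15}$$

For a row-orthogonal matrix, this is the linear stage of VAMP-DU.

A pilot estimate $\hat x$ is computed from $y_1$ by iterative hard thresholding [16]. We write $\mathcal H_L$ for the map that keeps the $L$ cells of largest modulus.

Next, let $r=\Phi_2(\hat x)$, and let $\tau_j^2\le2/\alpha^2$ be the known variance of real coordinate $j$ of $\zeta_2$. To each real coordinate we apply

$$\tilde x_j=r_j-\omega^{-1}e^{\omega^2\tau_j^2/2}\sin(\omega r_j). \tag{16}$$

This adapts the characteristic-function idea of [9], [10] to denoising. If the input is $\mathcal N(\mu,\tau_j^2)$, the output has mean $\mu-\omega^{-1}\sin(\omega\mu)$. The bias is zero at $\mu=0$ and at most $1/\omega$ for every $\mu$.

The last stage has a fast version, $\check x=\Phi_2(\tilde x)$, and a full version, which is a polyhedral estimate in the sense of [17].

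To define the full version, let $\mathcal N_m$ be the union, over all sets of $m$ cells, of a $1/2$-net of the unit sphere supported on that set. The nets can be chosen so that

$$|\mathcal N_m|\le(25eN/m)^m,\qquad\|u\|_{(m)}\le2\max_{\varepsilon\in\mathcal N_m}\langle\varepsilon,u\rangle. \tag{17}$$

Put $k=\lceil C_1\rho^2N/(\Gamma\Lambda)\rceil$, with $C_1=C_1(\gamma)\ge1$ chosen below. For $\varepsilon\in\mathcal N_k$ and $u\in\ker A$, property (3) gives $|\langle\varepsilon,u\rangle|\le\|u\|_1/(\kappa\sqrt N)$. By the Hahn–Banach theorem, there is $q_\varepsilon$ with

$$\|q_\varepsilon\|_\infty\le\frac1{\kappa\sqrt N},\qquad\varepsilon-q_\varepsilon\in\operatorname{range}A^{\sf H}. \tag{18}$$

The full version computes

$$G_\varepsilon=\langle\varepsilon-q_\varepsilon,A^{\sf H}y_2\rangle+\langle q_\varepsilon,\tilde x\rangle,\qquad
\check x\in\arg\min_u\max_{\varepsilon\in\mathcal N_k}|G_\varepsilon-\langle\varepsilon,u\rangle|, \tag{19}$$

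taking the minimizer of least norm.

**Algorithm 1** Sine-Corrected Detector

**Require:** $y,A,L,a$, in units with $\sigma=1$

1. Form $y_1,y_2$ and set $\hat x=0$.
2. Repeat $\hat x\leftarrow\mathcal H_L(\Phi_1(\hat x))$ a total of $T=\lceil\log_2(2+\|y_1\|_2/\alpha)\rceil$ times.
3. Set $r=\Phi_2(\hat x)$ and compute $\tilde x$ from (16).
4. Set $\check x=\Phi_2(\tilde x)$ (fast version), or compute $\check x$ from (19) (full version).
5. **Return** $\hat S=\{i:|\check x_i|\ge a/2\}$.

The fast version evaluates (15) only $T+2$ times. The full version solves a program with exponentially many constraints.

### B. Analysis of the Detector

*Theorem 2.* Let $A$ be regular, $\rho\le\rho_0$, $\Gamma\ge C\ell^2$ and $N\ge\rho^{-2}\Gamma\ln\Gamma$. With known $\sigma$, Algorithm 1 satisfies

$$R_{\rm fa}+R_{\rm md}\le\frac{C\rho^2}{\Gamma\Lambda}\quad\text{(full version)},\qquad
R_{\rm fa}+R_{\rm md}\le\frac{C\rho^2\ell}{\Gamma\Lambda}\quad\text{(fast version)}. \tag{20}$$

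*Proof.* Fix $x\in\mathcal X$, and take $\rho_0$ small enough that $\theta\le1/4$ and $\rho_0\le1/4$. An error at cell $i$ requires $|\check x_i-x_i|\ge a/2$, so it suffices to count such cells.

We use Gaussian concentration [18, Theorem 5.6]: a $\lambda$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\Pr(|F-\mathbb EF|\ge t)\le2e^{-t^2/2\lambda^2}$. Let $F_\varepsilon$, $\varepsilon\in\mathcal N_m$, be such functions. A union bound, using (17) and $m\ln(eN/m)\ge\ln(eN)$, shows that with probability at least $1-1/N$,

$$\max_{\varepsilon\in\mathcal N_m}|F_\varepsilon-\mathbb EF_\varepsilon|\le C\lambda\sqrt{m\ln(eN/m)}. \tag{21}$$

*The pilot.* Let $u$ be an iterate, $u^+=\mathcal H_L(\Phi_1(u))$, and $W=\operatorname{supp}x\cup\operatorname{supp}u^+$. On $W$, the vector $u^+$ is at least as close to $\Phi_1(u)$ as $x$ is. By (4) and (15),

$$\|u^+-x\|_2\le2\|\Phi_1(u)-x\|_{(2L)}\le\tfrac12\|u-x\|_2+2\|\zeta_1\|_{(2L)}.$$

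Hence $\|\hat x-x\|_2\le2^{-T}\|x\|_2+4\|\zeta_1\|_{(2L)}$. Restricting $\Phi_1(0)$ to the support of $x$ gives $\frac34\|x\|_2\le\|y_1\|_2/\alpha+\|\zeta_1\|_{(2L)}$. By the choice of $T$, (17) and (21), with probability at least $1-1/N$,

$$\|\hat x-x\|_2\le2+6\|\zeta_1\|_{(2L)}\le C\sqrt{L\ell}. \tag{22}$$

We condition on a value of $y_1$ for which (22) holds. Expectations now refer to $Z_2$.

*The sine layer.* Write $r=x+s+\zeta_2$, where $s=B(x-\hat x)$, and put $\eta=\sqrt\rho\,\ell$. From (4), (22) and $\|B\|\le1/\alpha$,

$$\|s\|_{(2L)}\le C\eta\sqrt L,\qquad\|s\|_2^2\le CL\ell.$$

Since $\omega\le\rho^{-1/8}$, we also have

$$\omega\eta\le\rho^{3/8}\ell\le C,\qquad\omega^3\eta\ell\le\rho^{1/8}\ell^2\le C.$$

The bias $d=\mathbb E\tilde x-x$ has real coordinates

$$d_j=s_j-\omega^{-1}\sin\big(\omega(x_j+s_j)\big).$$

Let $W$ now consist of the support of $x$ and the $L$ largest cells of $s$. It contains at most $4L$ real coordinates, on which $|d_j|\le|s_j|+1/\omega$. Therefore $\|d_W\|_2\le C\sqrt L/\omega$ and $\|d_W\|_1\le CL/\omega$.

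Outside $W$ we have $x_j=0$ and $|s_j|\le C\eta$, so $|d_j|\le\omega^2|s_j|^3/6$. This gives

$$\|d_{W^c}\|_1\le C\omega^2\eta L\ell\le CL/\omega,\qquad\|d_{W^c}\|_\infty\le C\omega^2\eta^3\le C/\omega.$$

Combining the two parts,

$$\|d\|_1\le CL/\sqrt\Lambda,\qquad\|d\|_2\le C\sqrt{L/\Lambda}. \tag{23}$$

Moreover, $e^{\omega^2\tau_j^2/2}\le e^{\Lambda/8}\le\Gamma^{1/8}$. Hence the map $Z_2\mapsto\tilde x$ is $C\Gamma^{1/8}$-Lipschitz.

*The full version.* Because $A^{\sf H}A$ is the projection onto $\operatorname{range}A^{\sf H}$, (18) and (23) give

$$|\mathbb EG_\varepsilon-\langle\varepsilon,x\rangle|=|\langle q_\varepsilon,d\rangle|\le\frac{CL}{\sqrt{N\Lambda}}\le C\sqrt{k\Gamma/C_1}.$$

Since $\|q_\varepsilon\|_2\le\sqrt2/\kappa$, each $G_\varepsilon$ is $C\Gamma^{1/8}$-Lipschitz in $Z_2$. The assumption on $\Gamma$ ensures $k\le N$ and

$$\ln(eN/k)\le2\ell+2\ln\Gamma\le4\sqrt\Gamma.$$

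By (17), the minimality in (19), and (21), with probability at least $1-1/N$,

$$\|\check x-x\|_{(k)}\le4\max_{\varepsilon\in\mathcal N_k}|G_\varepsilon-\langle\varepsilon,x\rangle|
\le C_2\big(C_1^{-1/2}+\Gamma^{-1/8}\big)\sqrt{k\Gamma}.$$

Here $C_2$ does not depend on $C_1$. Choose $C_1$, and then the constant in the assumption on $\Gamma$, so that the right side is below $\sqrt{k\Gamma/2}=\sqrt k\,a/2$. Then fewer than $k$ cells have $|\check x_i-x_i|\ge a/2$.

Including the two exceptional events, the expected number of errors is at most $k+2$. Since $1/N\le\rho^2/(\Gamma\Lambda)$, this proves the first bound in (20).

*The fast version.* By (15), $\mathbb E\check x-x=-Bd$. Sort the cells of $d$ by decreasing modulus and divide them into blocks of $2L$ cells. The Euclidean norms of the blocks sum to at most $\|d\|_2+\|d\|_1/\sqrt{2L}$. Applying (4) to each block and using (23),

$$\|Bd\|_{(2L)}^2\le C\theta^2L/\Lambda\le C\rho\ell L/\Lambda.$$

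If $m$ cells have $|(Bd)_i|\ge a/4$, then $\min(m,2L)\le C\rho\ell L/(\Gamma\Lambda)$. This bound is below $2L$ by the assumption on $\Gamma$, so it bounds $m$.

Each real coordinate of $\check x$ is $C\Gamma^{1/8}$-Lipschitz in $Z_2$. Since $\Gamma\ge C\ell^2$,

$$\Pr\big(|\check x_i-\mathbb E\check x_i|\ge a/4\big)\le4\exp(-c\Gamma^{3/4})\le\rho^2/\Gamma^2.$$

The expected fraction of errors is therefore at most $C\rho^2\ell/(\Gamma\Lambda)+\rho^2/\Gamma^2+1/N$. This proves the second bound. □

Theorems 1(b) and 2 together determine the optimal error rate.

*Corollary 2.* Let $A$ be regular, $\sigma$ known, $\rho\le\rho_0$, $C\ln^2(e/\rho)\le\Gamma\le\exp(\rho^{-1/4})$ and $N\ge C\rho^{-2}\Gamma\ln\Gamma$. Then

$$\frac{c\rho^2}{\Gamma\ln\Gamma}\le\inf_{\text{detectors}}\,(R_{\rm fa}+R_{\rm md})\le\frac{C\rho^2}{\Gamma\ln\Gamma}. \tag{24}$$

## V. Conclusion

The independence of matrix and scene in [1] cannot be removed by a better network, variance estimator or observation matrix. For a fixed normalized matrix with proportional undersampling and sufficiently many cells, weak targets force a worst-case error rate that decays only polynomially in the SNR. For typical Haar matrices, under the conditions of Corollary 2, its order is $\rho^2/(\Gamma\ln\Gamma)$.

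Three questions remain. We do not know whether the second logarithm in (5) can be removed for every matrix. For $\Gamma>\exp(\rho^{-1/4})$, our bounds for regular matrices differ by a factor of order $\rho^{1/4}\ln\Gamma$. Finally, the upper bound is not proved for partial Fourier matrices or for unknown noise power, although the lower bound (5) covers both.

## Appendix A

We recall the standard proofs that Haar matrices are regular.

For (3), each of $\ker A$ and $\operatorname{range}A^{\sf H}$ is a Haar rotation of a fixed subspace of complex dimension $m\le(1-\gamma)N$. For $0<\epsilon<1$, take an $\epsilon$-net of the unit sphere of that subspace with at most $(3/\epsilon)^{2m}$ points. Each rotated point $u$ is uniform on the sphere of $\mathbb R^{2N}$.

The probability that $\|u\|_1\le t$ is at most the volume of the $\ell_1$ ball of radius $t$ divided by that of the Euclidean unit ball. This ratio is at most $(et/\sqrt{2N})^{2N}$. With $t=2\epsilon\sqrt{2N}$, the probability that some net point has $\|u\|_1\le t$ is at most $(6e\,\epsilon^\gamma)^{2N}$, which is below $e^{-N}$ for small $\epsilon=\epsilon(\gamma)$. Outside this event, every unit vector of the subspace has $\ell_1$ norm at least $\epsilon\sqrt{2N}$. So (3) holds with $\kappa=\epsilon$, with probability at least $1-2e^{-N}$.

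For (4), fix a unit vector $u$. Then $\|Au\|_2^2$ is distributed as a 2-Lipschitz function of a uniform point on the sphere, and has mean $\alpha$. Concentration on the sphere gives $\Pr(|u^{\sf H}Bu|>t)\le2e^{-cNt^2}$.

Take a $1/4$-net of the unit sphere on every set of $4L$ cells, with at most $e^{CL\ell}$ points in total. Let $t=\theta/2$ and choose $K$ large. With probability at least $1-e^{-L}$, all net points have $|u^{\sf H}Bu|\le t$. Then every $4L\times4L$ principal submatrix of $B$ has norm at most $\theta$, which implies (4).

## Appendix B

We prove Lemma 1. If $8\sqrt D\,b\ge1$, take $V_h=h$ and $\mathbb Q=\mathcal N(0,1)$. Otherwise put $R=\sqrt D/4$, so that $b\le R/2$.

Bernstein's inequality states that $|p'(0)|\le(D/R)\max_{[-R,R]}|p|$ for real polynomials $p$ of degree at most $D$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda$ on $[-R,R]$, of total variation at most $D/R=4\sqrt D$, with $\int p\,d\lambda=p'(0)$ for all such $p$. Define a signed measure $\lambda_h$ and a positive measure $\beta$ by

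$$\int F\,d\lambda_h=\int_{-h}^0\!\int F(u+z)\,\lambda(dz)\,du,\qquad
\int F\,d\beta=\int_{-b}^b\!\int F(u+z)\,|\lambda|(dz)\,du,$$

where the first outer integral is oriented. Then $\lambda_h$ has total mass zero, $\beta+\lambda_h\ge0$, and $\beta$ has mass $m\le8\sqrt D\,b$. Thus

$$\mu_h=\frac{\delta_{-h}+\lambda_h+\beta}{1+m}$$

is a probability measure. Let $V_h-h$ have law $\mu_h$. Then $\Pr(V_h\ne0)\le m$ and $|V_h|\le R+2b\le\sqrt D/2$.

The measure $(1+m)(\mu_h-\mu_0)$ has mass zero, and its moment of order $j\ge1$ is

$$\Delta_j=\int_{-h}^0\Big[\int(u+z)^j\lambda(dz)-ju^{j-1}\Big]du.$$

This vanishes for $j\le D$. For $j>D$, the bounds $jb^{j-1}\le(R+b)^j/R$ and $R+b\le3\sqrt D/8$ give

$$|\Delta_j|\le8\sqrt D\,|h|\,(3\sqrt D/8)^j.$$

Let $\varphi$ be the standard normal density, let $p_h=\mu_h*\varphi$, and let $\mathbb Q$ have density $p_0$. Then $p_0\ge\varphi/(1+m)$. We bound the divergence by the $\chi^2$ divergence, and use the identity $\int\varphi(t-u)\varphi(t-u')/\varphi(t)\,dt=e^{uu'}$ together with $j!\ge(j/e)^j$:

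$$\mathrm{KL}(p_h\|p_0)\le(1+m)\int\frac{(p_h-p_0)^2}{\varphi}
=\frac1{1+m}\sum_{j>D}\frac{\Delta_j^2}{j!}
\le64Dh^2\sum_{j>D}\Big(\frac{9e}{64}\Big)^j.$$

Since $9e/64<0.39$, the right side is at most $41D(0.39)^Dh^2$. Since $D(0.78)^D\le1.5$, this is at most $2^{6-D}h^2$. □
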